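# Convergence and Failure of Riemannian Gradient Ascent in MIMO Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mertikopoulos and Moustakas proposed two Riemannian gradient flows for the sum rate of a MIMO multiple access channel, and stated that every interior trajectory of either flow converges to an optimal covariance profile. For the flow of the log-determinant metric, we prove this statement in full, with no assumption of uniqueness, rank or strict complementarity. The proof compares the trajectory with an algebraic curve through one differential inequality. For the flow of the spectral Shahshahani metric, the statement is false: with two transmit antennas, one receive antenna and any nonzero channel, a conservation law keeps almost every trajectory away from capacity. We show that the second flow does converge to an optimum along trajectories that are diagonal or have a positive-definite cluster point.**

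***Index Terms*—Riemannian gradient flows; semidefinite optimization; central path; multiple access channel; MIMO.**

## I. Introduction

In a multiple-input and multiple-output (MIMO) multiple access channel (MAC), the users attain the sum capacity by choosing signal covariance matrices that solve a concave semidefinite problem. Mertikopoulos and Moustakas [1] approached this problem by gradient ascent in two geometries on the positive-definite cone: the Hessian metric of $-\log\det$, and a spectral version of the Shahshahani metric. Their main result [1, Theorem 1] states that the sum rate is nondecreasing along both flows, and that every interior trajectory of either flow converges to a solution.

The proof sketched in [1] appeals to a convergence theorem for Morse–Bott functions. Such theorems concern trajectories that stay in a compact part of a Riemannian manifold. Here, however, optimal covariance matrices are often singular, and neither metric is defined at singular matrices. This gap cannot be closed for both flows: **the convergence statement is false for the Shahshahani flow**. We therefore give a short, complete proof of the rest of the theorem, followed by a counterexample and two sufficient conditions for the part that fails.

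The log-determinant flow belongs to the class studied by Alvarez, Bolte and Brahic [2], whose Bregman estimate yields convergence of the objective values. The rate $\mathcal O(t^{-1}\log t)$ is also known; see [3, Secs. 3.2 and 4.2]. Convergence to a single point is more delicate, and it fails for general Hessian metrics [4]. The trajectory results of [2] for Bregman-type kernels and for linear programs do not cover our setting, and those of Chen, Fan and So [5] concern separable kernels that are finite on the boundary. For *linear* objectives, the flow is a central path (see e.g. [6]), and Halická, de Klerk and Roos [7] proved by algebraic geometry that semidefinite central paths converge. Puiseux series are used to study this convergence in [8]. Finally, Lin et al. [9] considered both metrics in quantum common-interest games, proving monotonicity and stationarity of limit points. We know of no earlier complete proof of point convergence for the log-determinant flow of [1], and of no earlier counterexample for the other flow.

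Our approach is to carry the algebraic argument of [7] over to the nonlinear sum rate. The trajectory need not be a central path, but it follows the central path of a suitably weighted quadratic model, and that path is algebraic. Tracking a flow by a path of regularized optimizers is a familiar idea [10]; our contribution is the choice of path and the comparison inequality. Beyond calculus, the proof uses only the basic properties of semialgebraic functions of one variable. It needs no Morse–Bott theory, eigenvector dynamics, or description of the solution set.

## II. System Model

Consider $K$ users and a receiver with $n$ antennas. User $k$ has $m_k$ antennas, power $P_k>0$, and an arbitrary channel matrix $H_k\in\mathbb C^{n\times m_k}$. Put $m=\sum_k m_k$, $P=\max_kP_k$ and $H=[H_1\ \cdots\ H_K]$. We write a covariance profile as a block-diagonal matrix $Q=\bigoplus_kQ_k$, so the state space is

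$$\mathcal X=\{Q: Q_k\succcurlyeq0,\ \operatorname{tr}Q_k=P_k\text{ for all }k\}.$$

Its relative interior $\mathcal X^\circ$ consists of the positive-definite profiles. Its tangent space $\mathcal Z$ consists of the block-diagonal Hermitian matrices with traceless blocks. For Hermitian matrices we write $\langle A,B\rangle=\operatorname{tr}(AB)$, and $\|\cdot\|$ denotes the Frobenius norm.

With $W(Q)=I+HQH^\dagger$, the *sum rate problem* is

$$\text{maximize }\ \Phi(Q)=\log\det W(Q)\ \text{ over }Q\in\mathcal X.\tag{SRP}$$

The Euclidean gradient of $\Phi$ is $V=\bigoplus_kV_k$, where $V_k=H_k^\dagger W^{-1}H_k$. By concavity,

$$\Phi(X)-\Phi(Q)\le\langle V(Q),X-Q\rangle\qquad(X,Q\in\mathcal X).\tag{1}$$

Fix any solution $Q_*$, let $W_*=W(Q_*)$ and $\Phi_*=\Phi(Q_*)$, and define

$$L(Z)=W_*^{-1/2}HZH^\dagger W_*^{-1/2},\qquad E(Q)=L(Q-Q_*).$$

Then $I+E(Q)=W_*^{-1/2}W(Q)W_*^{-1/2}$. As $Q$ ranges over $\mathcal X$, the eigenvalues of this matrix stay in a compact subinterval of $(0,\infty)$, and

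$$\langle V(Q),Z\rangle=\langle(I+E(Q))^{-1},L(Z)\rangle\qquad(Z\in\mathcal Z).\tag{2}$$

Moreover, there is $c>0$ such that

$$\operatorname{tr}E(Q)\le0,\qquad c\|E(Q)\|^2\le\Phi_*-\Phi(Q)\qquad(Q\in\mathcal X).\tag{3}$$

Indeed, by (2), the first inequality is the optimality condition $\langle V(Q_*),Q-Q_*\rangle\le0$. The second follows from the first, because $\Phi(Q)-\Phi_*=\log\det(I+E(Q))$ and $\log(1+x)\le x-cx^2$ on the relevant compact interval.

## III. Riemannian Geometry and Gradient Dynamics

For $r\in\{1,2\}$, gradient ascent on $\mathcal X^\circ$ in the metric $\operatorname{tr}(Q^{-r/2}AQ^{-r/2}B)$ takes the form

$$\dot Q=Q^{r/2}SQ^{r/2},\qquad S=\bigoplus_kS_k,\quad S_k=V_k-\frac{\operatorname{tr}(Q_k^rV_k)}{\operatorname{tr}(Q_k^r)}\,I.\tag{G$_r$}$$

The *log-determinant flow* (G$_2$) is equation (10) of [1], and the *Shahshahani flow* (G$_1$) is equation (15) of [1]. A trajectory is *interior* if it starts at some $Q_0\in\mathcal X^\circ$. We will often use that $\langle S,Z\rangle=\langle V,Z\rangle$ for $Z\in\mathcal Z$.

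*Remark 1.* The last term of [1, eq. (15)] is printed without its factor $Q_k$. This factor is required by the trace constraint and by the eigenvalue equation [1, eq. (16a)], so we have restored it.

**Proposition 1.** *For $r\in\{1,2\}$, every interior trajectory of (G$_r$) exists and lies in $\mathcal X^\circ$ for all $t\ge0$. Along it,*

$$\frac{d\Phi}{dt}=\|Q^{r/4}SQ^{r/4}\|^2\ge P^{-r}\|\dot Q\|^2.\tag{4}$$

*Proof:* The vector field is smooth on $\mathcal X^\circ$, and $\operatorname{tr}\dot Q_k=\operatorname{tr}(Q_k^rS_k)=0$. The scalar subtracted from $V_k$ is a weighted average of its eigenvalues, so $S$ is bounded on $\mathcal X^\circ$. Hence $\frac d{dt}\log\det Q=\operatorname{tr}(Q^{r-1}S)$ is bounded. On any bounded time interval the trajectory thus stays in a compact subset of $\mathcal X^\circ$, which gives global existence.

Since $\dot Q\in\mathcal Z$, we have $d\Phi/dt=\langle S,\dot Q\rangle$, which is the equality in (4). The inequality follows from $Q\preccurlyeq PI$. ∎

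## IV. Convergence Analysis

We can now state the corrected form of [1, Theorem 1].

**Theorem 1.** *For all channel matrices and all positive powers, $\Phi$ is nondecreasing along the interior trajectories of (G$_1$) and (G$_2$), and every interior trajectory of (G$_2$) converges to a solution of (SRP).*

Recall that a function is *semialgebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. Coordinates, sums, products and compositions of such functions are again semialgebraic. We use the following classical fact (see e.g. [11, Chs. 2–3]).

**Puiseux expansion.** *If $f:[1,\infty)\to\mathbb R$ is bounded and semialgebraic, then there is an integer $p\ge1$ such that $f(t)=\sum_{j\ge0}a_jt^{-j/p}$, a convergent series, for all large $t$. In particular, $f(t)=a_0+\mathcal O(t^{-1/p})$ and $f'(t)=\mathcal O(t^{-1-1/p})$.*

*Proof of Theorem 1:* Monotonicity is (4). Let $Q(t)$ be an interior trajectory of (G$_2$), and write $\delta(t)=\Phi_*-\Phi(Q(t))$ and $E(t)=E(Q(t))$. Asymptotic estimates refer to $t\to\infty$, with constants that may depend on the problem and on $Q_0$. The flow can be written as

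$$\frac{d}{dt}Q^{-1}=-S.\tag{5}$$

*Step 1: The sum rate.* This step is the standard argument of [2], [3]. For $X\in\mathcal X^\circ$, let $b(t)=\operatorname{tr}(XQ^{-1})-\log\det(XQ^{-1})$. Then $b\ge0$, since $XQ^{-1}$ has positive eigenvalues. By (5) and (1),

$$\dot b=\langle S,Q-X\rangle\le\Phi(Q)-\Phi(X).$$

Integrating and using monotonicity gives $t\,[\Phi(X)-\Phi(Q(t))]\le b(0)$.

For a given $t\ge1$, choose $X=(1-1/t)Q_*+Q_0/t$. Concavity gives $\Phi(X)\ge\Phi_*-\delta(0)/t$, while $X\succcurlyeq Q_0/t$ gives $b(0)\le m\log t+\mathcal O(1)$. Together with (3), this yields

$$c\|E(t)\|^2\le\delta(t)=\mathcal O(t^{-1}\log t).\tag{6}$$

*Step 2: An algebraic curve.* For $t\ge1$, consider the function

$$X\mapsto\log\det X-\langle Q_0^{-1},X\rangle+t\left[\operatorname{tr}E(X)-\|E(X)\|^2\right].\tag{7}$$

It is strictly concave on $\mathcal X^\circ$ and tends to $-\infty$ at the boundary, so it has a unique maximizer $R(t)\in\mathcal X^\circ$. Writing $F(t)=E(R(t))$, this maximizer is characterized by

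$$\langle R^{-1}-Q_0^{-1},Z\rangle=-t\,\langle I-2F,L(Z)\rangle\qquad(Z\in\mathcal Z).\tag{8}$$

Taking $Z$ in a basis of $\mathcal Z$ gives finitely many rational equations in $(t,R)$. Thus the real and imaginary parts of the entries of $R(t)$ are semialgebraic.

Now take $Z=Q_*-R$ in (8). Then $L(Z)=-F$, and $\operatorname{tr}F\le0$ by (3), so

$$2t\|F\|^2=t\operatorname{tr}F+\langle R^{-1}-Q_0^{-1},R-Q_*\rangle\le m+\langle Q_0^{-1},Q_*\rangle.$$

Hence both $R$ and $G=\sqrt t\,F$ are bounded and semialgebraic. Their Puiseux expansions provide $R_\infty\in\mathcal X$ and $\varepsilon\in(0,1/2)$ such that

$$R=R_\infty+\mathcal O(t^{-\varepsilon}),\qquad\frac d{dt}(2tF)=F+2\sqrt t\,\dot G=F+\mathcal O(t^{-1/2-\varepsilon}).\tag{9}$$

*Step 3: Comparison.* Define

$$D(t)=t\,(I-2F(t))-\int_0^t(I+E(s))^{-1}\,ds.$$

Since $(I+E)^{-1}=I-E+\mathcal O(\|E\|^2)$, estimates (6) and (9) give

$$\dot D=E-F+\mathcal O(t^{-1/2-\varepsilon}).\tag{10}$$

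On the other hand, integrating (5), using (2) and subtracting (8), we obtain

$$\langle Q^{-1}-R^{-1},Z\rangle=\langle D,L(Z)\rangle\qquad(Z\in\mathcal Z).$$

For $Z=Q-R$ we have $L(Z)=E-F$ and $Q^{-1}-R^{-1}=-Q^{-1}ZR^{-1}$. Therefore

$$\langle D,E-F\rangle=-\|Q^{-1/2}(Q-R)R^{-1/2}\|^2\le-P^{-2}\|Q-R\|^2.$$

Pairing (10) with $D$ now shows that, for some constant $C$ and all large $t$,

$$\frac12\frac d{dt}\|D\|^2+P^{-2}\|Q-R\|^2\le Ct^{-1/2-\varepsilon}\|D\|.\tag{11}$$

Dropping the second term gives $\frac d{dt}(1+\|D\|^2)^{1/2}\le Ct^{-1/2-\varepsilon}$, so $\|D\|=\mathcal O(t^{1/2-\varepsilon})$. The right side of (11) is therefore $\mathcal O(t^{-2\varepsilon})$. Integrating (11) and using the first estimate in (9), we get

$$\int_0^t\|Q(s)-R_\infty\|^2\,ds=\mathcal O(t^{1-2\varepsilon}).\tag{12}$$

*Step 4: Pointwise convergence.* Let $t\ge1$ and $h=t^{1-\varepsilon}\le t$. For $s\in[t,t+h]$, the Cauchy–Schwarz inequality and (4) give

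$$\|Q(t)-Q(s)\|^2\le h\int_t^\infty\|\dot Q\|^2\le P^2h\,\delta(t).$$

Averaging over $s\in[t,t+h]$ and applying (6) and (12), we conclude that

$$\|Q(t)-R_\infty\|^2\le2P^2h\,\delta(t)+\frac2h\int_0^{2t}\|Q(s)-R_\infty\|^2\,ds=\mathcal O(t^{-\varepsilon}\log t).$$

Thus $Q(t)\to R_\infty$, and $R_\infty$ solves (SRP) by (6). ∎

*Remark 2.* The Taylor expansion of $\Phi-\Phi_*$ begins with $\operatorname{tr}E-\frac12\|E\|^2$, whereas (7) doubles the quadratic term. The reason is that the flow accumulates past gradients, and a residual of size $t^{-1/2}$ accumulates to $\int_0^ts^{-1/2}ds=2t\cdot t^{-1/2}$. With this weight, the leading term of (10) is exactly $E-F$.

## V. The Shahshahani Flow

We now show that the convergence part of Theorem 1 does not extend to (G$_1$). Even the sum rate need not approach capacity.

**Proposition 2.** *Let $n=1$, and let user $k$ have $m_k=2$ and $H_k\ne0$. If $Q(t)$ is an interior trajectory of (G$_1$) and $Q_k(0)$ does not commute with $H_k^\dagger H_k$, then $\sup_{t\ge0}\Phi(Q(t))<\Phi_*$.*

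*Proof:* After a unitary change of basis for user $k$, we have $H_k=(\eta,0)$ with $\eta>0$. Then $V_k=\operatorname{diag}(v,0)$ with $v=\eta^2/W$. Write

$$Q_k=\begin{pmatrix}x&z\\ \bar z&P_k-x\end{pmatrix},\qquad\rho=\sqrt{\det Q_k}\in(0,P_k/2].$$

The hypothesis says that $z(0)\ne0$. By the Cayley–Hamilton theorem, $Q_k^{1/2}=(Q_k+\rho I)/\sqrt{P_k+2\rho}$. The identity $\frac d{dt}\log\det Q_k=\operatorname{tr}S_k$ and the off-diagonal entry of (G$_1$) thus read

$$2\dot\rho=\frac{v\rho\,(P_k-2x)}{P_k},\qquad\dot z=vz\left(\frac{x+\rho}{P_k+2\rho}-\frac x{P_k}\right)=\frac{2\dot\rho}{P_k+2\rho}\,z.$$

Consequently,

$$\frac{z}{P_k+2\rho}\quad\text{is constant along the trajectory.}\tag{13}$$

It follows that $|z(t)|\ge|z(0)|/2$, and hence

$$P_k(P_k-x)\ge x(P_k-x)\ge|z|^2\ge|z(0)|^2/4.$$

Replacing $Q_k$ by $\operatorname{diag}(P_k,0)$ is feasible and raises the scalar $W=e^\Phi$ by $\eta^2(P_k-x)$. Therefore $e^{\Phi_*}-e^{\Phi(Q(t))}\ge\eta^2|z(0)|^2/(4P_k)$ for all $t$. ∎

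For instance, take

$$K=1,\qquad P_1=1,\qquad H=(1,0),\qquad Q_0=\begin{pmatrix}1/2&2/5\\2/5&1/2\end{pmatrix}.$$

The constant in (13) is $1/4$, so $1-x\ge1/16$ and $\Phi(Q(t))\le\log(31/16)$ for all $t$, whereas $\Phi_*=\log2$.

The failure involves both off-diagonal entries and an approach to the boundary. If either is absent, convergence is restored.

**Proposition 3.** *An interior trajectory of (G$_1$) converges to a solution of (SRP) if*

*i. $Q(t)$ is diagonal for all $t$, or*

*ii. $Q(t)$ has a cluster point in $\mathcal X^\circ$ as $t\to\infty$.*

Case (i) includes the parallel MAC treated in [12], and its proof is the usual relative entropy argument for replicator dynamics [13]. Case (ii) is the setting of the argument sketched in [1]; we prove it by Łojasiewicz's classical method of bounding the length of the trajectory.

*Proof:* As before, $\delta=\Phi_*-\Phi(Q)$ is nonincreasing.

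(i) Here $\frac d{dt}\log Q=S$ and $\langle S,Q\rangle=0$. For every solution $X$, inequality (1) gives

$$\frac d{dt}\langle X,\log Q\rangle=\langle V,X-Q\rangle\ge\delta\ge0.$$

Since $\langle X,\log Q\rangle$ is bounded above, $\delta$ is integrable, so $\delta\to0$. We may therefore take $X$ to be a cluster point of $Q(t)$, which is diagonal. The relative entropy $\sum_\alpha X_{\alpha\alpha}\log(X_{\alpha\alpha}/Q_{\alpha\alpha}(t))$ is then nonincreasing and tends to zero along a subsequence. Hence it tends to zero, and Pinsker's inequality gives $Q(t)\to X$.

(ii) Let $Q(t_j)\to X\in\mathcal X^\circ$ with $t_j\to\infty$. By monotonicity and continuous dependence on initial conditions, $\Phi$ is constant along the trajectory starting at $X$. So $S(X)=0$ by (4), and $X$ is a solution by (1). In particular, $\delta\to0$. We may assume that $\delta>0$ at all times, since otherwise (4) makes the trajectory eventually constant.

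Using a linear right inverse of $L:\mathcal Z\to L(\mathcal Z)$, together with (3), choose $Z\in\mathcal Z$ with $L(Z)=L(Q_*-Q)$ and $\|Z\|\le C\sqrt\delta$. By (1) and (2),

$$\delta\le\langle V,Q_*-Q\rangle=\langle S,Z\rangle\le C\|S\|\sqrt\delta.$$

Let $U\subset\mathcal X^\circ$ be a compact neighborhood of $X$. On $U$, (4) gives $-\dot\delta\ge c'\|S\|^2$ for some $c'>0$, and we also have $\|\dot Q\|\le P\|S\|$. These three estimates imply $\|\dot Q\|\le-C'\frac d{dt}\sqrt\delta$ on $U$.

After time $t_j$, the trajectory thus travels a distance of at most $C'\sqrt{\delta(t_j)}$ for as long as it remains in $U$. Since $Q(t_j)\to X$ and $\delta(t_j)\to0$, it never leaves $U$ once $j$ is large, and it converges to $X$. ∎

## VI. Conclusions and Future Directions

The choice between the two metrics of [1] affects whether capacity is reached at all. Every interior trajectory of the log-determinant flow converges to an optimal profile, because it follows an algebraic curve. The Shahshahani flow does so along diagonal trajectories and along trajectories with an interior cluster point, but in general it can remain a fixed distance below capacity. We have not determined whether all of its interior trajectories converge to some, possibly suboptimal, point. Our results also concern continuous time only, and the discretizations proposed in [1] call for a separate analysis.
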